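# CERTIFYING SPARSE REGRESSION MODELS FROM GAUSSIAN SUMMARY STATISTICS WITH UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Regression with Summary Statistics" (RSS) likelihood of Zhu and Stephens specifies a mean and a covariance for the single-SNP estimates from a genome-wide association study. When different SNPs are measured on different individuals, the mean survives but the covariance does not, and analysts turn to residual diagnostics. We ask whether passing a diagnostic guarantees anything. We assume that the statistics are Gaussian with the RSS mean, for known correlations among the SNPs, and leave their covariance arbitrary. We show that, with probability at least $1-C_k\eta$, no model with at most $k$ SNPs has a residual score below $\eta$ times its noise-free value. The constant does not depend on the number $p$ of SNPs, their correlations or the covariance. It grows as $\exp\{\Theta(k^2)\}$, which is unavoidable. The result uses the discreteness of genotypes and is false for general covariates. With $n$ individuals and at most $k$ causal SNPs, $k$ fixed, it certifies that a model passing the check misses a proportion $O\{\log p/(n\alpha^2)\}$ of phenotypic variance, with error probability $\alpha$. For $\alpha\le0.05$ and large $p$ and $n$, this rate is optimal in the worst case, even when only one SNP is measured on a different sample. We prove a corresponding bound for the small models in the RSS variable selection posterior with fixed hyperparameters. The guarantees concern missed signal and do not control false positives.

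**Key words and phrases:** Summary statistics; fine mapping; model misspecification; residual diagnostics; sample overlap; anti-concentration; minimax rate.

## 1. Introduction

Suppose that a genome-wide association study (GWAS) of $n$ individuals reports a single-SNP effect estimate at each of $p$ SNPs. Zhu and Stephens (2017) relate these estimates $\hat\beta$ to the multiple regression coefficients $\beta$ through the RSS model. In standardized form it reads

$$z\sim\mathcal N(R\nu,R),\qquad z:=S^{-1}\hat\beta,\quad \nu:=S^{-1}\beta. \tag{1.1}$$

Here $R$ is the correlation matrix of the SNPs, or linkage disequilibrium (LD) matrix. The matrix $S$ is diagonal with entries $s_j=\sigma_y/(\sqrt n\,\sigma_j)$, where $\sigma_y$ and $\sigma_j$ are the standard deviations of the phenotype and of SNP $j$. We treat $R$ and $S$ as known.

The two appearances of $R$ in (1.1) are not equally secure. Zhu and Stephens observe that when SNPs are measured on different individuals, the mean remains correct, while the covariance depends on sample overlaps that are seldom published. They give an example in which model misspecification produces a spurious Bayes factor above $10^{172}$. They propose a residual diagnostic, but do not expect any check to come with a general guarantee. This leads us to the model

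$$z\sim\mathcal N(R\nu,\Sigma),\qquad \Sigma\text{ an arbitrary unknown covariance matrix}, \tag{1.2}$$

and to the question: *if a small model fits the summary data as well as RSS says it should, must it be nearly right?*

There are reasons to expect a negative answer. A single observation cannot be used to estimate $\Sigma$. The noise can have any size and can point toward any wrong model, and there are about $p^k$ models with $k$ SNPs.

We show that the answer is nevertheless positive, with no multiplicity correction beyond the usual logarithm. We measure the error of a model by the proportion of phenotypic variance explained (PVE) that it misses. The table gives the error that can be guaranteed with probability $1-\alpha$, for a fixed bound $k$ on the number of causal SNPs, worst-case LD and large $n$. In the last two rows the analyst may decline to report a model, but must usually report one when (1.1) holds.

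| Setting | Missed PVE | Section |
|---|---|---|
| RSS covariance correct | $\lesssim\{\log p+\log(1/\alpha)\}/n$ | 2.3 |
| Unknown covariance, no declining ($k=1$, $\alpha\le0.3$) | $\gtrsim n^{-1/2}$ | 4.1 |
| Unknown covariance, genotypes ($\alpha\le0.05$, large $p$) | $\asymp\log p/(n\alpha^2)$ | 4.2 |
| Unknown covariance, general covariates ($\alpha\to0$) | $\gtrsim p^{2k}/(n\alpha^2)$ | 4.3 |

For genotypes, then, checking the fit recovers the dependence on $n$ and $p$ of the correctly specified model. The price is that the error probability decays polynomially instead of exponentially.

Misspecification of this kind is a recognized problem. Kanai et al. (2022) find that fine mapping of meta-analyses is often miscalibrated, and propose the SLALOM check. Other methods detect or accommodate statistics that disagree with the LD matrix [Chen et al. (2021), Zou et al. (2022), Yang et al. (2023)], or model the missing data explicitly [Kartau and Pirinen (2025)]. To our knowledge, none bounds the error of an accepted model uniformly over the covariance. The closest mathematical work concerns confidence intervals from one normal observation (Section 2.4). Applied here it costs a factor of order $p^k$, which our main result replaces by a constant depending only on $k$.

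## 2. Certification based on the RSS mean

A *model* is a set $\gamma\subseteq\{1,\dots,p\}$, and $\mathbb R^\gamma$ denotes the vectors supported on $\gamma$. A vector is $m$-sparse if it has at most $m$ nonzero entries. We write $e_j$ for the coordinate vectors, $r_{ij}$ for the entries of $R$, and $\phi,\Phi$ for the standard normal density and distribution function.

We call $R$ a *genotype LD matrix* if it is the correlation matrix of a random vector with entries in $\{0,1,2\}$. It is a *haplotype LD matrix* if the entries can be taken in $\{0,1\}$, as they can under random mating. Singular matrices are allowed.

Let $|b|_R:=(b^\top Rb)^{1/2}$. The error of a model is

$$D_\gamma(\nu):=\min_{b\in\mathbb R^\gamma}|\nu-b|_R. \tag{2.1}$$

The total PVE is $|\nu|_R^2/n$, and $D_\gamma(\nu)^2/n$ is the part that the SNPs in $\gamma$ cannot explain. If SNP $a$ is the only causal SNP, then $D_{\{j\}}(\nu)=|\nu_a|(1-r_{aj}^2)^{1/2}$.

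To measure residuals, define

$$\|u\|_{(m)}:=\sup\{b^\top u:\ |b|_R\le1,\ b\text{ is }m\text{-sparse}\}. \tag{2.2}$$

For invertible $R$, its square is the largest $\chi^2$ statistic $u_A^\top R_{AA}^{-1}u_A$ over sets $A$ of at most $m$ SNPs. For singular $R$ it may be infinite. It is always at least $\max_j|u_j|$, and by the Cauchy–Schwarz inequality,

$$\|Rb\|_{(m)}\le|b|_R,\quad\text{with equality if }b\text{ is }m\text{-sparse}. \tag{2.3}$$

Fix $k\ge1$. The *residual score* of a model with $|\gamma|\le k$ is

$$N_\gamma(u):=\min_{b\in\mathbb R^\gamma}\|u-Rb\|_{(5k)}. \tag{2.4}$$

Thus $N_\gamma(z)$ is observable, and $N_\gamma(R\nu)$ is its value in the absence of noise. If $\nu$ is $4k$-sparse, then (2.3) gives $N_\gamma(R\nu)=D_\gamma(\nu)$.

Our main result says that noise is unlikely to make any small model look much better than it is.

**Proposition 2.1.** *Let $R$ be a genotype LD matrix, and let $z$ follow (1.2) with any $\nu$ and $\Sigma$. For every $\eta>0$,*

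$$\Pr\{N_\gamma(z)<\eta N_\gamma(R\nu)\text{ for some }|\gamma|\le k\}\le C_k\eta, \tag{2.5}$$

*where $C_k=18\cdot3^{5k(k+2)}$. For $k=1$ and a haplotype LD matrix, one can take $C_1=369$. In particular, if $\nu$ is $k$-sparse, then with probability at least $1-\alpha$,*

$$D_\gamma(\nu)\le C_kN_\gamma(z)/\alpha\quad\text{for all }|\gamma|\le k. \tag{2.6}$$

The bound is simultaneous, so the model may be chosen by any method. There is no condition on the eigenvalues of $R$, the allele frequencies or the effect sizes. The derivation is in Section 2.5, and the remaining proofs are in the Appendix.

### 2.1. A variation for general covariates

A weaker conclusion holds for every correlation matrix, with a constant free of $k$.

**Proposition 2.2.** *Let $R$ be any correlation matrix, and let $z$ follow (1.2) with $k$-sparse $\nu$. Fix a set $B$ of SNPs, and suppose that*

$$\rho_B:=\min\{D_\Gamma(\nu):|\Gamma|\le4k,\ \Gamma\cap B=\emptyset\}>0.$$

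*For every $t>0$, the probability that some model $\gamma$ with $|\gamma|\le k$ and $\gamma\cap B=\emptyset$ has $N_\gamma(z)\le t$ is at most $4t/\rho_B$.*

So a well-fitting model is unlikely to omit a region whose signal cannot be reproduced by $4k$ SNPs outside it. In strong LD, $4k$ SNPs may reproduce a signal that $k$ SNPs cannot, and then Proposition 2.1 is needed.

### 2.2. Intuition

First take one wrong model. The noise makes it fit only by nearly canceling the signal that it misses. Small noise cannot do this, and large noise rarely has exactly the right value. Whatever the variance, cancellation to relative accuracy $\eta$ has probability $O(\eta)$.

With many wrong models, the noise might miss one and hit the next. This happens for continuous covariates, which can be spaced finely along a smooth path. Genotypes cannot be arranged in that way. A typical linear combination of two different SNPs takes too many distinct values, or wrongly spaced ones, to be a SNP itself. A low-dimensional space of signals therefore contains only boundedly many essentially different ways to fit, and Gaussian noise of any dimension is a mixture of noises confined to three dimensions.

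### 2.3. Connection with the full RSS likelihood

Under (1.1), each set of $5k$ SNPs contributes to $\|z-R\nu\|_{(5k)}$ a $\chi$ variable with at most $5k$ degrees of freedom. Gaussian concentration and a union bound give

$$\Pr\{\|z-R\nu\|_{(5k)}>t_\delta\}\le\delta,\qquad t_\delta:=\sqrt{5k}+\sqrt{10k\log p+2\log(1/\delta)}. \tag{2.7}$$

Let $\nu$ be $k$-sparse and let $\hat\gamma$ minimize $N_\gamma(z)$. For any noise,

$$N_{\hat\gamma}(z)\le\|z-R\nu\|_{(5k)},\qquad D_{\hat\gamma}(\nu)\le2\|z-R\nu\|_{(5k)}.$$

The second inequality and (2.7) give the first row of the table. The first shows that the bound (2.6) for $\hat\gamma$ adapts to the actual size of the noise.

To compare methods, define a *rule* to be any possibly randomized procedure that, given $z$, either returns a model of size at most $k$ or declines.

- A rule is *responsive* if, for every $k$-sparse $\nu$, it returns a model with probability at least $0.9$ under (1.1).
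- A rule is *$(\rho,\alpha)$-reliable* if, for every $k$-sparse $\nu$ and every $\Sigma$, it returns a model with $D_\gamma(\nu)>\rho$ with probability at most $\alpha$ under (1.2).

Reliability bounds the joint probability of answering and being wrong. It is not conditional on answering.

Let $\rho_*(R,k,\alpha)$ be the infimum of the $\rho$ for which some rule has both properties. The rule that returns $\hat\gamma$ when $N_{\hat\gamma}(z)\le t_{0.1}$ is responsive by (2.7), and is $(C_kt_{0.1}/\alpha,\alpha)$-reliable by (2.6). Hence, for genotype LD matrices with $p\ge3$,

$$\rho_*(R,k,\alpha)\le7C_k\sqrt{k\log p}\,/\alpha. \tag{2.8}$$

### 2.4. Connection with previous work

One observation $x\sim\mathcal N(\mu,\sigma^2)$ with unknown $\sigma$ gives a confidence bound $|\mu|\le c|x|/\alpha$, for an absolute constant $c$. This goes back to Abbott and Rosenblatt (1962); see also Wall, Boen and Tweedie (2001). Portnoy (2017) studies its optimality and considers bounds on the Euclidean norm of a mean vector. For one fixed model, (2.5) follows from the scalar result. What is new is that it holds for all models at once with no dependence on $p$.

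The derivation uses three familiar devices. Rotating independent Gaussian copies is the idea behind the Maurey–Pisier argument [Pisier (1986)]. Choosing a basis of maximal determinant is the proof of Auerbach's lemma, and the construction of barycentric spanners in Awerbuch and Kleinberg (2008). The determinant formula behind Lemma 2.5 is Andréief's form of the Cauchy–Binet identity.

### 2.5. Derivation

Write $\mu=R\nu$ and $\|\cdot\|=\|\cdot\|_{(5k)}$. Let $U$ be the subspace on which $\|\cdot\|$ is finite; it contains the range of $R$. If the range of $\Sigma$ is not contained in $U$, then almost surely every $N_\gamma(z)$ is infinite, and there is nothing to prove. We therefore assume that it is.

Let $G_1,G_2,G_3$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $\omega$ be independent of them and uniform on the unit sphere of $\mathbb R^3$. Then

$$u(\omega):=\mu+\omega_1G_1+\omega_2G_2+\omega_3G_3$$

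has the distribution of $z$. By Fubini's theorem it suffices to fix $G_1,G_2,G_3\in U$ and bound probabilities over $\omega$. The vector $u(\omega)$ then lies in $E:=\operatorname{span}(\mu,G_1,G_2,G_3)$, which has dimension at most four.

**Lemma 2.3.** *For every seminorm $q$ on $E$ and every $\theta>0$, $\Pr_\omega\{q(u(\omega))<\theta q(\mu)\}\le\theta$.*

Next, one enlarged model fits every point of $E$ nearly as well as the best small model does.

**Lemma 2.4.** *Let $\mathcal A$ be a nonempty family of models of size at most $k$. There are a union $\Gamma$ of at most four members of $\mathcal A$ and a linear map $T:E\to\mathbb R^\Gamma$ such that*

$$q_0(u):=\|u-RTu\|\le4\min_{\gamma\in\mathcal A}N_\gamma(u)\quad\text{for all }u\in E.$$

The last lemma is the only place where discreteness enters.

**Lemma 2.5.** *Let $R$ be a genotype LD matrix and $|\Gamma|\le4k$. There is a set $\mathcal L$ of at most $\frac32\,3^{5k(k+2)}$ linear functionals on $\mathbb R^\Gamma$ with the following property. For every model with $|\gamma|\le k$, there are weights $w_{\gamma\ell}\ge0$ such that*

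$$D_\gamma(b)^2=\sum_{\ell\in\mathcal L}w_{\gamma\ell}\,\ell(b)^2\quad\text{for all }b\in\mathbb R^\Gamma.$$

*For $k=1$ and a haplotype LD matrix, 40 functionals suffice.*

*Proof of Proposition 2.1.* Apply Lemma 2.4 to all models of size at most $k$, and then apply Lemma 2.5 to the resulting $\Gamma$. By Lemma 2.3, outside an event of probability $(|\mathcal L|+1)\theta$, the vector $u=u(\omega)$ satisfies

$$q_0(u)\ge\theta q_0(\mu),\qquad|\ell(Tu)|\ge\theta|\ell(T\mu)|\quad\text{for all }\ell\in\mathcal L.$$

The weights in Lemma 2.5 are nonnegative, so $D_\gamma(Tu)\ge\theta D_\gamma(T\mu)$ for every $\gamma$ at once.

For $v\in E$ the vector $Tv$ is $4k$-sparse. Hence $D_\gamma(Tv)=N_\gamma(RTv)$, which differs from $N_\gamma(v)$ by at most $q_0(v)$. It follows that

$$\theta N_\gamma(\mu)\le\theta\{q_0(\mu)+D_\gamma(T\mu)\}\le q_0(u)+D_\gamma(Tu)\le2q_0(u)+N_\gamma(u)\le9N_\gamma(u).$$

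Taking $\theta=9\eta$ proves (2.5) with the constant $9(|\mathcal L|+1)$. Taking $\eta=\alpha/C_k$ gives (2.6). ∎

## 3. Bayesian inference with a misspecified covariance

Computing the residual score requires a search over subsets of SNPs. Bayesian variable selection performs a similar check implicitly, because a model with large residuals loses its posterior mass to a larger model. This gives a guarantee for the unmodified RSS posterior.

### 3.1. Prior and likelihood

We use the Bayesian variable selection regression (BVSR) prior of Guan and Stephens (2011), with fixed hyperparameters $\pi\in(0,1)$ and $\sigma_B>0$. Independently for each $j$,

$$\beta_j\sim(1-\pi)\delta_0+\pi\mathcal N(0,\sigma_B^2).$$

A nonzero $\nu_j$ thus has prior variance $v_j:=\sigma_B^2/s_j^2$. The RSS likelihood is proportional to $\exp(\nu^\top z-\nu^\top R\nu/2)$. As in Zou et al. (2022), we also use this expression when $R$ is singular. Let $\Pi(\cdot\mid z)$ be the resulting posterior for the support $\gamma$.

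### 3.2. Posterior mass of small wrong models

**Proposition 3.1.** *Let $R$ be a genotype LD matrix, and let $z$ follow (1.2) with $k$-sparse $\nu=S^{-1}\beta$ and any $\Sigma$. For $\alpha,\delta\in(0,1)$, put*

$$L:=\pi^{-1}\big(1+\max_jv_j\big)^{1/2},\qquad t^2:=10k\log(3L)+2\log(1/\delta).$$

*With probability at least $1-\alpha$,*

$$\Pi\Big(|\gamma|\le k\ \text{ and }\ D_\gamma(\nu)>\frac{C_kt}{\alpha}+\frac{(\beta^\top\beta)^{1/2}}{\sigma_B}\ \Big|\ z\Big)\le\delta. \tag{3.1}$$

Since $v_j$ is proportional to $n$, the missed PVE allowed by (3.1) is $O\{\log(n/\pi)/(n\alpha^2)\}$ when $k$, $\delta$, $\beta$, $\sigma_B$ and $\sigma_y$ are fixed. A wrong covariance can push the posterior toward large models, and the analyst can see when that happens. It is unlikely to push the posterior toward a small model that misses much of the signal.

## 4. Lower bounds

The first two bounds below use only covariances that arise from measuring SNPs on different individuals. Suppose that all SNPs but $a$ are measured on the same $n$ people, and that SNP $a$ is measured on $(1-\varepsilon)n$ of them and $\varepsilon n$ others. The corresponding covariance $\Sigma^{(a)}$ is $R$ with the off-diagonal entries of row and column $a$ multiplied by $1-\varepsilon$ (Section 5.1). All sample sizes are equal, so publishing them reveals nothing.

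### 4.1. Rules that always answer

Take two SNPs, $k=1$, and $\nu=\lambda e_1$ or $\lambda e_2$ with $\lambda\ge1$. Let their correlation be $r=1-\sqrt{\varepsilon/2}/\lambda$. Under $\Sigma^{(1)}$, the squared Mahalanobis distance between the two means is

$$\frac{2\lambda^2(1-r)^2}{1-(1-\varepsilon)r}\le1.$$

A rule that never declines therefore omits the causal SNP with probability at least $\Phi(-1/2)>0.3$ in one of the two cases. Its error is then $D_\gamma^2\ge\lambda^2(1-r)=\lambda\sqrt{\varepsilon/2}$. If the causal SNP has PVE $h=\lambda^2/n$, the missed PVE is at least $\sqrt{\varepsilon h/(2n)}$. The rate $1/n$ thus requires the option to decline.

### 4.2. The optimal rate

**Proposition 4.1.** *For each $k$ there is a $p_0(k)$ with the following property. Let $p\ge p_0(k)$, $0<\varepsilon\le1/2$ and $\rho\ge\sqrt{\log p}$. There is a haplotype LD matrix such that every responsive rule satisfies*

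$$\Pr\{\text{a model with }D_\gamma(\nu)\ge\rho\text{ is returned}\}\ge0.08\sqrt{\log p}\,/\rho$$

*for some SNP $a$, with $\Sigma=\Sigma^{(a)}$ and $\nu=\lambda e_a$, $0<\lambda\le\rho^2/\sqrt\varepsilon$. Consequently, for $\alpha\le0.05$,*

$$\frac{\sqrt{\log p}}{20\,\alpha}\ \le\ \sup_R\rho_*(R,k,\alpha)\ \le\ \frac{7C_k\sqrt{k\log p}}{\alpha}, \tag{4.1}$$

*where the supremum is over $p\times p$ genotype LD matrices.*

The lower bound covers every responsive combination of filtering, diagnostics and model fitting. It shows that the factors $\sqrt{\log p}$ and $1/\alpha$ must multiply, and that no check restores exponentially small error probabilities in the worst case.

### 4.3. The role of discreteness

**Proposition 4.2.** *Let $k\ge1$. In each of the following cases there is a matrix $R$ such that*

$$\rho_*(R,k,\alpha)\ge\frac{M}{2(k+1)^{3/2}\alpha}\quad\text{for all sufficiently small }\alpha:$$

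(i) *$R$ is a correlation matrix of any given size $p\ge k+1$, and $M=\binom pk$;*

(ii) *$R$ is a genotype LD matrix of size $p=3^{k+1}-1$, and $M=2^{\lfloor k^2/4\rfloor}$.*

By (i), no rule can avoid a factor of order $p^k$ for general covariates. Since (2.8) holds for any constant that is valid in (2.5), part (ii) shows that the best such constant is $\exp\{\Theta(k^2)\}$ as $k$ grows.

## 5. Practical issues

### 5.1. Sources of misspecification

Suppose that SNP $j$ is measured on $n_j$ people, of whom $n_{ij}$ are also measured at SNP $i$, and that inclusion is unrelated to genotype and phenotype. Define $S$ with one nominal $n$ for all SNPs. In the large-sample, small-effect approximation that underlies RSS, (1.2) then holds with

$$\Sigma_{ij}=r_{ij}\,\frac{n\,n_{ij}}{n_in_j}.$$

Our upper bounds need none of the $n_{ij}$. They also allow any further independent Gaussian error with mean zero.

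Errors in the mean are not covered. These include a mismatched reference panel and systematic confounding. If $R$ is the correlation matrix of imputed dosages, it need not be a genotype LD matrix, although Proposition 2.2 still applies.

False positives are not covered either. If $\Sigma=R+\tau^2Re_je_j^\top R$, the data are distributed exactly as under (1.1) with an extra $\mathcal N(0,\tau^2)$ effect at SNP $j$. No check can distinguish this spurious signal from a real one.

### 5.2. A pairwise diagnostic

With one causal SNP, a cheaper check is enough. Say that SNP $b$ *passes* at threshold $t>0$ if

$$\min_{c\in\mathbb R}\|z-cRe_b\|_{(2)}\le t.$$

Each pair of SNPs confines $c$ to an interval, so checking one candidate takes $O(p^2)$ operations. Under (1.1) the causal SNP fails with probability at most $p^2e^{-t^2/2}$.

**Proposition 5.1.** *Let $R$ be a haplotype LD matrix, let $\nu$ be 1-sparse, and write $z=R\nu+G$. Let $\mathcal E$ be the event that $\max_j|G_j|\le t$ and some SNP $b$ with $D_{\{b\}}(\nu)\ge\rho$ passes.*

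(i) *If $G$ and $-G$ have the same distribution and $\rho\ge8t$, then $\Pr(\mathcal E)\le\Pr(\text{no SNP passes})$.*

(ii) *If $G$ is centered Gaussian with any covariance and $\rho\ge25t$, then $\Pr(\mathcal E)\le2.4\,(t/\rho)\sqrt{\log(\rho/t)}$.*

For Gaussian noise with variances at most one, the condition $\max_j|G_j|\le t$ fails with probability at most $pe^{-t^2/2}$. In Section 5.1 this variance bound holds when $n=\min_jn_j$.

Part (i) needs no normality, and it can be summed over loci that each have one causal SNP. Apart from the small term just described, the expected number of loci with a large undetected error is then at most the expected number at which no SNP passes. The latter loci can be counted without knowing any causal variant.

### 5.3. A numerical example

Take two SNPs with $r^2=0.96$, measured on equal samples that share half their members. Let SNP $a$ be causal with $\nu_a=30$. The residual score of the other SNP $b$ is the absolute value of the conditional statistic

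$$y=(z_a-rz_b)/\sqrt{1-r^2}.$$

Under (1.1), $y\sim\mathcal N(6,1)$, and $\Pr(|y|\le2)\approx3\times10^{-5}$. With the stated overlap, $y\sim\mathcal N(6,25)$, and

$$\Pr(|y|\le2)=\Phi(-0.8)-\Phi(-1.6)\approx0.16.$$

About one time in six, the wrong SNP explains a very strong association and leaves no visible residual.

## 6. Discussion

For Gaussian summary statistics and a bounded number of causal SNPs, the mean of the RSS likelihood is enough to certify a well-fitting model at the rate $\log p/n$. The covariance determines how quickly confidence accumulates. When it is correct, the probability of an error of size $\rho$ decays like $e^{-c\rho^2}$. When it is unknown, the optimal worst-case decay is $1/\rho$.

These results determine rates, and we have not evaluated the checks in simulations or on data. The constants in Propositions 2.1 and 3.1 are too large for numerical use, and even Propositions 2.2 and 5.1 are informative only for very strong signals. At moderate signal strength, the practical message is that of Section 5.3: a clean diagnostic is much weaker evidence than the nominal likelihood suggests.

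Two extensions remain open. One is to allow the hyperpriors of Zhu and Stephens (2017) in Proposition 3.1. The other is to find conditions on the genealogy of a population under which $C_k$ grows only polynomially in $k$.

## Appendix: Proofs

### A.1. Proof of Lemma 2.3

We may assume that $q(\mu)=1$ and $\theta<1$. By the Hahn–Banach theorem there is a linear functional $\ell$ with $|\ell|\le q$ and $\ell(\mu)=1$. Each coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. So $\ell(u(\omega))$ is distributed as $1-aW$, with $a\ge0$ and $W$ uniform on $[-1,1]$.

If $a=0$ the event is empty. Otherwise $\Pr(|1-aW|<\theta)$ is the length of $(1-\theta,1+\theta)\cap[0,a]$ divided by $2a$. This is largest at $a=1+\theta$, where it equals $\theta/(1+\theta)$. ∎

### A.2. Proof of Lemma 2.4

Each $N_\gamma$ is a seminorm on $E$, so $f:=\min_{\gamma\in\mathcal A}N_\gamma$ satisfies $f(cu)=|c|f(u)$. Let $E_0$ be the span of the zeros of $f$ in $E$, and choose a basis $u_1,\dots,u_m$ of $E_0$ consisting of zeros.

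The unit ball of each $N_\gamma$ in $E$ is the sum of a compact set and a subspace of $E_0$. Hence the image of $\{f\le1\}$ in $E/E_0$ is compact, and it contains a neighborhood of zero. Let $d=\dim E\le4$. Choose $u_{m+1},\dots,u_d\in\{f\le1\}$ whose images in $E/E_0$ have the largest absolute determinant. Then $u_1,\dots,u_d$ is a basis of $E$.

Write $u=\sum_ic_iu_i$. For $i>m$, replacing $u_i$ by $u$ multiplies that determinant by $c_i$. Thus $f(u)\le1$ implies $|c_i|\le1$, and by homogeneity $|c_i|\le f(u)$ for all $u$ and all $i>m$.

For each $i$, choose $b_i$ supported on a member of $\mathcal A$ with $\|u_i-Rb_i\|=f(u_i)$. Let $\Gamma$ be the union of these members, and set $Tu:=\sum_ic_ib_i$. Then

$$\|u-RTu\|\le\sum_{i>m}|c_i|f(u_i)\le4f(u).\qquad∎$$

### A.3. Proof of Lemma 2.5

Let $g\in\{0,1,2\}^p$ have correlation matrix $R$ and standard deviations $\sigma_j$. For $b\in\mathbb R^\Gamma$ put $v=\sum_{j\in\Gamma}b_jg_j/\sigma_j$. Then $D_\gamma(b)^2$ is the residual variance in the regression of $v$ on $(1,g_\gamma)$.

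Delete redundant SNPs from $\gamma$, so that the second-moment matrix $M_0$ of $(1,g_\gamma)$ is invertible, and let $l=|\gamma|\le k$. If $M_1$ is the second-moment matrix of $(1,g_\gamma,v)$, the Schur complement formula gives $D_\gamma(b)^2=\det M_1/\det M_0$.

Let $Y$ be the square matrix whose $l+2$ rows are independent copies of $(1,g_\gamma,v)$. Expanding $(\det Y)^2$ as a double sum over permutations and taking expectations row by row gives $\mathrm E(\det Y)^2=(l+2)!\det M_1$. Therefore

$$D_\gamma(b)^2=\frac{\mathrm E(\det Y)^2}{(l+2)!\,\det M_0}. \tag{A.1}$$

Only the last column of $Y$ involves $b$, so each realization of $\det Y$ is a linear functional of $b$. With $\Gamma$ fixed, this functional is determined by a table with $l+2$ rows, $l+|\Gamma|$ columns and entries in $\{0,1,2\}$. The identity of the SNPs in $\gamma$ affects the probabilities of the tables, but not the functional attached to a table.

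Let $\mathcal L$ consist of the functionals of all such tables, for $0\le l\le k$. Then (A.1) is the required representation, and

$$|\mathcal L|\le\sum_{l=0}^k3^{(l+2)(l+4k)}\le\tfrac32\,3^{5k(k+2)}.$$

If $k=1$ and $g$ is binary, $\det Y$ is zero or a difference of two values of $v$. This is immediate for $l=0$. For $l=1$ it holds because two of the three rows agree in their first two entries. Every functional is thus $\sum_{j\in\Gamma}d_jb_j/\sigma_j$ with $d_j\in\{-1,0,1\}$. Up to sign there are at most $(3^4-1)/2=40$ nonzero ones. ∎

### A.4. Proof of Proposition 2.2

Use the reduction of Section 2.5, and apply Lemma 2.4 to the models of size at most $k$ that avoid $B$. Then $\Gamma$ avoids $B$ and $\nu-T\mu$ is $5k$-sparse. By (2.3), $q_0(\mu)=|\nu-T\mu|_R\ge\rho_B$. On the event in question, $q_0(u(\omega))\le4t$. Apply Lemma 2.3 with $\theta>4t/\rho_B$, and let $\theta$ decrease to that value. ∎

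### A.5. Proof of Proposition 3.1

Let $V=\operatorname{diag}(v_j)$ and $\tilde R=R+V^{-1}$. Define $\tilde D_\gamma$, $\tilde N_\gamma$ and the norm $\|\cdot\|_\sim$ as $D_\gamma$, $N_\gamma$ and $\|\cdot\|_{(5k)}$, with $\tilde R$ in place of $R$.

*Step 1: the posterior avoids small models with large scores.* Gaussian integration gives

$$\Pi(\gamma\mid z)\propto\Big(\frac{\pi}{1-\pi}\Big)^{|\gamma|}\det\{(I+V^{1/2}RV^{1/2})_{\gamma\gamma}\}^{-1/2}e^{Q(\gamma)/2},\qquad Q(\gamma):=z_\gamma^\top\tilde R_{\gamma\gamma}^{-1}z_\gamma.$$

Let $\hat b\in\mathbb R^\gamma$ have entries $\tilde R_{\gamma\gamma}^{-1}z_\gamma$ on $\gamma$, and put $w=z-\tilde R\hat b$. For $\gamma'\supseteq\gamma$, expanding the quadratic form shows that

$$w_{\gamma'}^\top\tilde R_{\gamma'\gamma'}^{-1}w_{\gamma'}=Q(\gamma')-Q(\gamma).$$

If $\tilde N_\gamma(z)>t$, then $\|w\|_\sim>t$. So adding at most $5k$ SNPs to $\gamma$ gives a model $\gamma'$ with $Q(\gamma')-Q(\gamma)>t^2$. Adding SNP $j$ multiplies the determinant by a Schur complement, which is at most $1+v_j$. Hence

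$$\Pi(\gamma\mid z)\le L^{5k}e^{-t^2/2}\,\Pi(\gamma'\mid z).$$

Each $\gamma'$ has at most $6k$ elements, so it arises from at most $2^{6k}\le3^{5k}$ models $\gamma$. Summing gives, for every $z$,

$$\Pi\{|\gamma|\le k,\ \tilde N_\gamma(z)>t\mid z\}\le(3L)^{5k}e^{-t^2/2}=\delta.$$

*Step 2: Proposition 2.1 applies to $\tilde R$.* Let $a_j=(1+1/v_j)^{-1/2}$ and $A=\operatorname{diag}(a_j)$. Independently for each $j$, keep $g_j$ with probability $a_j$, and otherwise replace it by an independent draw from its marginal distribution. The new vector has correlation matrix $A\tilde RA$, which is therefore an invertible genotype LD matrix. It is a haplotype LD matrix if $R$ is.

The residual scores of $Au$ for this matrix equal $\tilde N_\gamma(u)$. Applying Proposition 2.1 to $Az$ shows that, with probability at least $1-\alpha$,

$$\tilde N_\gamma(R\nu)\le C_k\tilde N_\gamma(z)/\alpha\quad\text{for all }|\gamma|\le k.$$

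*Step 3: return to $R$.* Since $\tilde R\succeq R$ and $\nu$ is $k$-sparse,

$$D_\gamma(\nu)\le\tilde D_\gamma(\nu)=\tilde N_\gamma(\tilde R\nu)\le\tilde N_\gamma(R\nu)+\|V^{-1}\nu\|_\sim.$$

Since $\tilde R\succeq V^{-1}$, the last term is at most $(\nu^\top V^{-1}\nu)^{1/2}=(\beta^\top\beta)^{1/2}/\sigma_B$. On the event of Step 2, every model counted in (3.1) therefore has $\tilde N_\gamma(z)>t$, and Step 1 applies. ∎

### A.6. Proof of Proposition 4.1

We average over the location of the causal SNP, as is usual in lower bounds for sparse detection [Ingster and Suslina (2003)]. Take $p\ge3$, so that $\rho>1$. Choose $r\in(0,1)$ and $\lambda$ with

$$\frac{1-(1-\varepsilon)^2r^2}{1-r^2}=\rho^2,\qquad\lambda=\frac{\rho}{\sqrt{1-r^2}}.$$

Then $1/(1-r^2)=1+(\rho^2-1)/(2\varepsilon-\varepsilon^2)\le\rho^2/\varepsilon$, which gives the stated bound on $\lambda$.

Label the SNPs $0,1,\dots,m$, with $m=p-1$. Let SNP 0 be a fair coin, and obtain each other SNP by flipping it independently with probability $(1-r)/2$. Thus $r_{0j}=r$ and $r_{ij}=r^2$ for distinct $i,j\ge1$. For $a\ge1$, the residual of SNP $a$ given SNP 0 is uncorrelated with every other SNP. So $D_\gamma(\lambda e_a)\ge\rho$ whenever $a\notin\gamma$.

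Let $P_0$ be (1.1) with $\nu=r\lambda e_0$. Let $P_a$ be (1.2) with $\nu=\lambda e_a$ and $\Sigma=\Sigma^{(a)}$. Put

$$\xi=z_0-r\lambda,\qquad y_j=(z_j-rz_0)/\sqrt{1-r^2}.$$

Under $P_0$ these are independent standard normal variables. Under $P_a$, all but $y_a$ have the same joint distribution as under $P_0$. Given them, $z_a$ is normal with mean $\lambda+(1-\varepsilon)r\xi$ and variance $1-(1-\varepsilon)^2r^2$. Equivalently,

$$y_a\sim\mathcal N\big(\rho(1-\kappa\xi),\rho^2\big),\qquad\kappa^2=\frac{\varepsilon^2r^2}{1-(1-\varepsilon)^2r^2}\le\frac{\varepsilon}{2-\varepsilon}\le\frac13,\quad\kappa>0.$$

Let $x=\sqrt{\log p}$, and truncate the likelihood ratios:

$$W_a:=\frac{dP_a}{dP_0}\,1\{|y_a|\le x\}=\frac{\phi(y_a/\rho-1+\kappa\xi)}{\rho\,\phi(y_a)}\,1\{|y_a|\le x\}\le\frac{\sqrt p}{\rho}.$$

Under $P_0$ and given $\xi$, the $W_a$ are independent with common mean

$$q(\xi)=\int_{-x/\rho}^{x/\rho}\phi(v-1+\kappa\xi)\,dv\le x/\rho.$$

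Bounding their variance by $\mathrm E_0W_a^2$ shows that their average $\bar W$ satisfies $\mathrm E_0|\bar W-q(\xi)|\le(x\sqrt p/m)^{1/2}/\rho$.

If $|\xi|\le\sqrt3$, then $0\le1-\kappa\xi\le2$. Since $x/\rho\le1$ and $\cosh2v\ge e^{v^2/2}$ on $[-1,1]$,

$$q(\xi)\ge\phi(2)\int_{-x/\rho}^{x/\rho}e^{-v^2/2}\cosh(2v)\,dv\ge2\phi(2)x/\rho.$$

Let $A$ be the event that the rule returns a model $\hat\gamma$. We have $P_0(A)\ge0.9$ and $P_0(|\xi|>\sqrt3)<0.084$, so $\mathrm E_0\{1_Aq(\xi)\}\ge0.088\,x/\rho$. Because $|\hat\gamma|\le k$,

$$\frac1m\sum_{a=1}^mP_a(A,\ a\notin\hat\gamma)\ \ge\ \mathrm E_0(1_A\bar W)-\frac{k\sqrt p}{m\rho}\ \ge\ \frac1\rho\Big\{0.088\,x-\Big(\frac{x\sqrt p}{m}\Big)^{1/2}-\frac{k\sqrt p}{m}\Big\}.$$

The right side is at least $0.08\,x/\rho$ once $p\ge p_0(k)$, which proves the first claim.

For $\alpha\le0.05$, take $\rho=x/(20\alpha)\ge x$. The error probability is then at least $1.6\alpha$, so no responsive rule is $(\rho',\alpha)$-reliable for $\rho'<\rho$. The upper bound in (4.1) is (2.8). ∎

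### A.7. Proof of Proposition 4.2

Let $d=k+1$. Suppose that $R=X^\top X$, where the columns of $X$ are unit vectors in $\mathbb R^d$ that include $e_1,\dots,e_d$. Suppose also that sets of $k$ columns span distinct hyperplanes $H_1,\dots,H_M$. We prove the bound for any such $R$, and then construct the two examples.

Write $z=X^\top h$. Model (1.1) becomes $h\sim\mathcal N(X\nu,I)$, and $D_\gamma(\nu)$ is the distance from $X\nu$ to the span of the columns in $\gamma$. Take a responsive, $(\rho,\alpha)$-reliable rule, and let $A$ be the event that it returns a model. For $K>\max(1,\rho\sqrt d)$, we bound $P_*(A)$ in two ways, where $P_*=\mathcal N(0,K^2I)$.

The span of any returned model is orthogonal to a unit vector, so it is at distance at least $K/\sqrt d>\rho$ from $\pm Ke_i$ for some $i$. The laws $\mathcal N(\pm Ke_i,K^2I)$ belong to (1.2) with 1-sparse $\nu$. Their average has density $e^{-1/2}\cosh(h_i/K)\ge e^{-1/2}$ relative to $P_*$. Reliability and a sum over $i$ give

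$$P_*(A)\le e^{1/2}d\alpha.$$

Next let $Q_l$ be the centered Gaussian law with variance $K^2$ in the directions of $H_l$ and variance 1 normal to it. It is a mixture of laws $\mathcal N(v,I)$ with $v\in H_l$, so $Q_l(A)\ge0.9$. Comparing densities gives $P_*\ge Q_l/K$.

Let $B_l$ be the set of points strictly closer to $H_l$ than to the other $M-1$ hyperplanes. These sets are disjoint, and $Q_l(B_l)\to1$ as $K\to\infty$. So there is a $K_0\ge1$, depending only on the hyperplanes, such that for $K>K_0$,

$$P_*(A)\ge K^{-1}\sum_lQ_l(A\cap B_l)\ge0.85M/K.$$

Together the two bounds give $\max(K_0,\rho\sqrt d)\ge M/(2d\alpha)$. This is the claim when $\alpha<M/(2dK_0)$.

For (i), extend $e_1,\dots,e_d$ to $p$ unit vectors of which every $d$ are linearly independent. Distinct sets of $k$ columns then span distinct hyperplanes.

For (ii), use one SNP for each nonzero $c\in\{-1,0,1\}^d$. Draw $i$ uniformly from $\{1,\dots,d\}$ and an independent uniform sign $s$, and give this SNP the genotype $1+sc_i$. The LD matrix is the Gram matrix of the normalized vectors $c$.

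Let $m=1+\lceil k/2\rceil$, and consider the $k$ linearly independent vectors

$$e_i-\sum_{j<i}e_j\quad(2\le i\le m),\qquad e_i-\sum_{j\in J_i}e_j\quad(m<i\le d),$$

where each $J_i\subseteq\{2,\dots,m\}$ is arbitrary. Their span has a normal vector $w$ with $w_1=1$, $w_i=2^{i-2}$ for $2\le i\le m$, and $w_i=\sum_{j\in J_i}2^{j-2}$ for $i>m$. Different choices of the $J_i$ give different hyperplanes, and there are $2^{(m-1)(d-m)}=2^{\lfloor k^2/4\rfloor}$ choices. ∎

### A.8. Proof of Proposition 5.1

We may assume that $\mathcal E$ is nonempty. Recode alleles so that $\nu=\lambda e_a$ with $\lambda>0$ and every $r_{aj}\ge0$. Put $\eta=t/\rho\le1/8$, $\theta=t/\lambda$ and $J=\{j:D_{\{j\}}(\nu)\ge\rho\}$.

*Step 1: an inequality for binary variables.* If $r:=r_{ab}>0$ and $j\in J$, then

$$r-\frac1r\ \le\ \kappa_j:=\frac{r_{ab}-r_{aj}r_{jb}}{1-r_{aj}^2}\ \le\ \frac1r. \tag{A.2}$$

The slope of one binary variable on another is a difference of two probabilities, so it lies in $[-1,1]$. The slopes $c_a,c_j$ in the regression of $g_b$ on $(1,g_a,g_j)$ also lie in $[-1,1]$. Indeed $c_a=\mathrm E\operatorname{Cov}(g_b,g_a\mid g_j)/\mathrm E\operatorname{Var}(g_a\mid g_j)$ is a weighted average of simple slopes, and likewise for $c_j$.

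Now $\kappa_j=c_a\sigma_a/\sigma_b$, and $r-\kappa_j$ is $c_j\sigma_a/\sigma_b$ times the slope of $g_j$ on $g_a$. Both are at most $\sigma_a/\sigma_b$ in absolute value. The slope of $g_a$ on $g_b$ is $r\sigma_a/\sigma_b\le1$, which gives (A.2).

*Step 2: consequences of passing.* Suppose that $\max_j|G_j|\le t$ and that $b$ passes with coefficient $c$. Coordinates $a$ and $b$ give $|\lambda-cr|\le2t$ and $|\lambda r-c|\le2t$. Hence

$$\lambda(1-r^2)=(\lambda-cr)+r(c-\lambda r)\le4t.$$

On $\mathcal E$ this holds for some $b\in J$, so $\rho^2\le4\lambda t$. The constant $\theta$ therefore satisfies $\theta\le4\eta^2\le1/16$.

For any passing $b$ we now have $r^2\ge1-4\theta$ and $0<cr/\lambda\le1+2\theta$. By (A.2),

$$-\zeta\le c\kappa_j/\lambda\le1+\zeta,\qquad\zeta:=\frac{6\theta}{1-4\theta}\le\frac{24\eta^2}{1-16\eta^2}.$$

For $j\in J$ define

$$X_j:=1-\frac{z_a-r_{aj}z_j}{\lambda(1-r_{aj}^2)}=-\frac{G_a-r_{aj}G_j}{\lambda(1-r_{aj}^2)}.$$

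Applying the passing condition to the 2-sparse vector $e_a-r_{aj}e_j$ gives $|1-X_j-c\kappa_j/\lambda|\le t/D_{\{j\}}(\nu)\le\eta$. So whenever $\max_j|G_j|\le t$ and some SNP passes,

$$-\eta-\zeta\le X_j\le1+\eta+\zeta\quad\text{for all }j\in J. \tag{A.3}$$

On $\mathcal E$ we also have $\max_{j\in J}X_j\ge1-\eta$, because $\kappa_b=0$.

*Step 3: part (i).* Here $\zeta\le1/2$. If $G$ belongs to $\mathcal E$, then $-G$ has some $X_j\le-7/8$, whereas (A.3) requires $X_j\ge-5/8$. So no SNP passes when the noise is $-G$, and symmetry gives the claim.

*Step 4: part (ii).* Here $\zeta\le\eta$. Let $F$ be the distribution function of $\max_{j\in J}X_j$. We use the following consequence of the inequality of Ehrhard (1983): for the maximum of finitely many jointly Gaussian variables, $\psi:=\Phi^{-1}\circ F$ is concave where $0<F<1$.

We may assume that $\Pr(\mathcal E)\ge\eta$. Then some $X_j$ has positive variance, so $F<1$ everywhere. By symmetry and (A.3),

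$$F(2\eta)=\Pr\big(\min_{j\in J}X_j\ge-2\eta\big)\ge\eta,$$

and so $\psi(2\eta)\ge-\sqrt{2\log(1/\eta)}$. By concavity, $F$ is absolutely continuous on $(2\eta,\infty)$, and for almost every $x\ge1-\eta$,

$$F'(x)\le\phi(\psi(x))\,\frac{\psi(x)-\psi(2\eta)}{1-3\eta}\le\frac{\phi(1)+\phi(0)\sqrt{2\log(1/\eta)}}{1-3\eta}\le0.8\sqrt{\log(1/\eta)}.$$

The last step uses $\eta\le1/25$. On $\mathcal E$ the maximum lies in $[1-\eta,1+2\eta]$, and integrating over this interval completes the proof. ∎
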